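# The Fourth-Root Limit of Certifying CATE Estimators from KL Ambiguity Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing among estimators of the Conditional Average Treatment Effect (CATE) is safer when their errors can be certified. The Distributionally Robust Metric (DRM) of Huang et al. bounds this error, up to a common constant, using the two KL divergences between the treated and control groups. We determine how tight any bound based on these ideal radii can be. We assume bounded outcomes and require uniform asymptotic coverage without smoothness assumptions. Tightness is measured at any unconfounded distribution with nonatomic covariates, strict overlap, a nonconstant propensity score and nondegenerate outcome noise. There, DRM overshoots by a positive constant. Every valid bound overshoots, asymptotically and in the stochastic order, by at least $C_*n^{-1/4}\sqrt{(N+z)_+}$, where $N$ is standard normal, $z$ is the normal critical value and $C_*$ is explicit. We construct a bound that attains this law when it is suitably tuned, its propensity model is $o(n^{-1/4})$-accurate and its outcome models are consistent. It remains valid when those models are wrong, and under hidden confounding within the radii. Finally, if the propensity score has a density bounded below on an interval and the noise is almost surely nondegenerate, the order $n^{-1/4}$ persists even when every $f$-divergence is known exactly.

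## 1 Introduction

Personalized decisions increasingly rely on CATE estimators. Their mean squared error, the PEHE, cannot be read off a validation set, because each unit reveals only one potential outcome. The usual surrogates depend on nuisance models that are themselves hard to validate.

Huang, Leung, Wang, Li and Wu [1] address this problem with DRM. They maximize the unobservable part of the PEHE over KL balls and obtain an upper bound. They identify the ideal radii as the KL divergences between the treated and control covariate distributions, and show that, under boundedness conditions, the robust values can be estimated at rate $n^{-1/2}$. This raises a question: ***given the ideal radii, how close to the true error can a valid bound be?*** Answering it involves two challenges.

***Challenge 1: Can the bound approach the truth at all?*** The rate in [1] describes convergence to the robust value, which stays a constant above the truth. Without side information, valid bounds cannot shrink uniformly when covariates are continuous, because the propensity score may oscillate at scales that no sample resolves [2]. It is not evident that two numbers can exclude such oscillations.

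***Challenge 2: Would another divergence do better?*** This is left open in [1]. A negative answer must cover all procedures and all divergences in a class at once.

One mechanism settles both. Unresolved oscillations consume part of the radius, so the data can bound them by verifying that the visible covariate shift already uses nearly all of it. This verification is accurate only to order $n^{-1/2}$. Divergence is quadratic in the amplitude of an oscillation while bias is linear, which leaves an uncertainty of order $n^{-1/4}$.

**Contributions.** Under the regularity conditions of Assumption 2.2: (1) We prove a lower bound on the entire distribution of the excess of any valid bound, with an exact constant (Theorem 4.2). (2) We construct a bound that is valid for arbitrary working models and attains this limit for accurate ones (Theorem 4.4). (3) Under the additional density and noise conditions above, we show that knowing the whole distribution of the propensity score does not improve the rate (Theorem 4.5). The results also cover PEHE differences and the average treatment effect (ATE).

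## 2 Background of CATE Estimator Certification

Let $Q$ be a law of $(X,T,Y^0,Y^1)$ with $X\in\mathbb R^d$, $T\in\{0,1\}$, $Y^0,Y^1\in[0,1]$ and $u_Q=Q(T=1)\in(0,1)$. We observe $n$ i.i.d. copies of $(X,T,Y)$, where $Y=Y^T$, and write $Q^n$ for the law of the sample. The propensity score is $\pi_Q(x)=Q(T=1\mid X=x)$. We call $Q$ *unconfounded* if $(Y^0,Y^1)\perp T\mid X$.

For fixed functions with $|b|,|c|\le4$, our target is
$$\theta(Q)=\mathbb E_Q[b(X)+c(X)(Y^0-Y^1)].$$
For an estimator with $|\hat\tau|\le1$, taking $b=\hat\tau^2$ and $c=2\hat\tau$ gives the PEHE up to a constant that does not depend on $\hat\tau$ [1, Proposition 4.1]. Taking differences gives the PEHE difference of two estimators. The choice $b=0$, $c=-1$ gives the ATE.

Let $Q_T,Q_C$ be the laws of $(X,Y^0,Y^1)$ given $T=1$ and $T=0$. The *ideal radii* are
$$K_0(Q)=D_{KL}(Q_T\|Q_C),\qquad K_1(Q)=D_{KL}(Q_C\|Q_T).$$
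Under unconfoundedness they equal the divergences between the covariate distributions [1, Proposition 4.6]. Fix $\eta\in(0,1/2)$ and finite radii $\epsilon_0,\epsilon_1$. We use three classes:

- $\mathcal M^+$ contains all laws, confounded or not, with $K_j\le\epsilon_j$ for $j=0,1$. This is where the DRM bound is guaranteed.
- $\mathcal M^=$ contains the unconfounded laws with $0<\pi_Q<1$ and $K_j=\epsilon_j$.
- $\mathcal M^\le$ contains the unconfounded laws with $\eta/2\le\pi_Q\le1-\eta/2$ and $K_j\le\epsilon_j$.

Our upper bound is valid over the largest class. Our lower bound requires validity over only one of the two smaller ones.

**Definition 2.1 (Certificate).** Fix $\alpha\in(0,1/2)$ and $z=\Phi^{-1}(1-\alpha)$. A sequence of possibly randomized statistics $U_n$ is a *certificate over* $\mathcal M$ if
$$\limsup_{n\to\infty}\ \sup_{Q\in\mathcal M}Q^n(U_n<\theta(Q))\le\alpha .$$
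Its *excess* at a law $P$ is $U_n-\theta(P)$.

**Assumption 2.2 (Regularity).** The law $P$ is unconfounded, $\epsilon_j=K_j(P)$ for $j=0,1$, and, with $\pi=\pi_P$:

1. $P_X$ is nonatomic.
2. $\eta\le\pi\le1-\eta$.
3. $\pi(X)$ is not almost surely constant.
4. $c(X)^2\{\operatorname{Var}(Y^0\mid X)+\operatorname{Var}(Y^1\mid X)\}>0$ with positive probability.

Condition 3 excludes completely randomized trials, where root-$n$ bounds are available. We write $u=u_P$, and $\mathbb E$ without a subscript refers to $P$.

## 3 Related Work

**Estimator selection and robust bounds.** Plug-in and pseudo-outcome criteria are compared in [3]. The closest work is DRM [1], which uses the KL duality of [4]. Jin, Ren and Zhou [5] separate the identifiable covariate shift from a conditional shift bounded in $f$-divergence. Ishikawa, He and Kanamori [6] bound the average divergence caused by hidden confounding. In both, the budget applies to the hidden part alone. Here it applies to the total, and the hidden part is a remainder that must be estimated at the boundary of its range. Kaul and Kim [7] use variational formulas to obtain intervals under linear outcome models.

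**Limits of uniformly valid inference.** Robins and Ritov [2] showed that uniformly shrinking intervals are impossible with an unrestricted, unknown propensity score. Armstrong and Kolesár [8] quantify the limits under smoothness of the outcome regression. Ji, Lei and Spector [9] obtain dual bounds that are valid for any outcome model when the propensity score is known. Our information assumption lies between a known and an unknown propensity score. The closest analogue of our rate is the $n^{-1/4}$ radius of honest confidence balls in regression with known noise variance [10, 11]. The ideal radii play the role of that variance. To our knowledge, neither the rate nor the limit law has been established for the present problem.

**Borrowed techniques.** Hiding a confounder inside a continuous covariate is a standard device [2, 12, 13], recently used in [14]. We also use the doubly robust score [15], variational lower bounds on divergences [16], and the product form of omitted-variable bias [17]. Aligning a confounder with outcome quantiles is familiar from sharp sensitivity analysis [18], and the majorant in Step 1 is a Kantorovich dual bound as in [9].

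## 4 The Optimal Certificate

We first bound the excess from below (Section 4.1) and then attain the bound (Section 4.2).

### 4.1 Capturing the Unavoidable Excess

**Proposition 4.1.** Under Assumption 2.2 with $b=\hat\tau^2$ and $c=2\hat\tau$, the bound $\mathcal V_{PEHE}(\hat\tau)$ of [1, Corollary 4.3] is strictly larger than the PEHE. The proof is in Appendix A.1.

Thus DRM has a constant excess even with ideal radii and infinite data. To describe the best possible excess, define for $s\in(0,1)$
$$g_0(s)=s\log\tfrac s{1-s},\qquad g_1(s)=(1-s)\log\tfrac{1-s}s,$$
$$\gamma_0(s)=g_0(s)+s\epsilon_0,\qquad \gamma_1(s)=g_1(s)+(1-s)\epsilon_1 .$$
For a law $\nu$ on $(0,1)$, put $J_j(\nu)=\int g_j\,d\nu-\gamma_j(\int s\,d\nu)$.

If both radii of $Q$ are finite, then $\pi^*=Q(T=1\mid X,Y^0,Y^1)$ lies in $(0,1)$ almost surely. Bayes' rule gives $\log(dQ_T/dQ_C)=\operatorname{logit}\pi^*-\operatorname{logit}u_Q$. Hence the law $\nu$ of $\pi^*$ satisfies
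$$J_0(\nu)=u_Q\{K_0(Q)-\epsilon_0\},\qquad J_1(\nu)=(1-u_Q)\{K_1(Q)-\epsilon_1\}.\tag{1}$$
Under unconfoundedness, $\pi^*=\pi_Q(X)$.

For $a\in[0,1]$, let $g_a=(1-a)g_0+ag_1$ and $\gamma_a=(1-a)\gamma_0+a\gamma_1$. Then
$$g_a''(s)=\gamma_a''(s)=\frac{(1-a)s+a(1-s)}{s^2(1-s)^2}\ge\frac{27}4 .\tag{2}$$

Let $F_t(\cdot\mid x)$, $q_t(x,\cdot)$ and $\mu_t(x)$ be the distribution function, quantile function and mean of $Y^t$ given $X=x$ under $P$. Let $W$ be uniform on $(0,1)$ and independent of $X$. Define
$$D(x,w)=c(x)\left\{\frac{q_0(x,w)-\mu_0(x)}{1-\pi(x)}+\frac{q_1(x,w)-\mu_1(x)}{\pi(x)}\right\},$$
$$\psi_a=g_a(\pi)+g_a'(\pi)(T-\pi)-\gamma_a'(u)T,$$
where $\pi$ is evaluated at $X$. Our constants are
$$\sigma_a^2=\operatorname{Var}(\psi_a),\quad V_a=\mathbb E\frac{D(X,W)^2}{2g_a''(\pi)},\quad C_a=2\sqrt{\sigma_aV_a},\quad C_*=\min_{a\in[0,1]}C_a .$$
Here $\sigma_a$ measures the noise in estimating the visible divergence, and $V_a$ converts hidden divergence into bias.

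Condition 4 gives $V_a>0$. On $\{T=1\}$, $\psi_a$ is a strictly increasing function of $\pi(X)$, so condition 3 gives $\sigma_a>0$. By continuity the minimum exists and $C_*>0$.

**Theorem 4.2 (Lower bound).** Under Assumption 2.2, every certificate over $\mathcal M^=$, and every certificate over $\mathcal M^\le$, satisfies for all $r>0$
$$\limsup_{n\to\infty}P^n\big(U_n-\theta(P)\le rn^{-1/4}\big)\le\Phi\big(r^2/C_*^2-z\big).$$
The proof is in Appendix A.3.

The right side is the distribution function of $C_*\sqrt{(N+z)_+}$. In particular, an excess of order $n^{-1/2}$ is achievable with probability at most $\alpha+o(1)$. This holds at every regular $P$, however simple, and even for certificates designed with $P$ in mind.

### 4.2 Establishing the Optimal Certificate

Fix $a\in[0,1]$. A *working model* consists of a propensity function $p:\mathbb R^d\to[\eta,1-\eta]$ and conditional distribution functions $\hat F_0,\hat F_1$ on $[0,1]$, with means $m_0,m_1$. It may depend on $n$ and need not be correct. We suppress the argument $x$.

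**Step 1: Bounding the bias by the unspent radius.** Define
$$\Gamma=b+c\left\{m_0-m_1+\frac{(1-T)(Y-m_0)}{1-p}-\frac{T(Y-m_1)}p\right\},$$
$$\ell=g_a(p)+g_a'(p)(T-p),\qquad S(Q)=\gamma_a(u_Q)-\mathbb E_Q\ell .$$
The score $\Gamma$ is the doubly robust estimate of $\theta$. The quantity $S(Q)$ is the part of the radius that $p$ leaves unexplained.

The bias also depends on the unobservable product $Y^0Y^1$, which we bound as follows. Let $\mathcal A=\{(s_0,s_1)\in[0,1]^2:\hat F_0(s_0)\ge\hat F_1(s_1)\}$. With $|\cdot|$ denoting area, put
$$h_0(y)=|\mathcal A\cap\{s_0<y\}|,\qquad h_1(y)=|([0,1]^2\setminus\mathcal A)\cap\{s_1<y\}| .$$
Then $y_0y_1\le h_0(y_0)+h_1(y_1)$ on $[0,1]^2$. With $\omega=c^2/(2g_a''(p))$, set
$$v_0(y)=\omega\left\{\frac{(y-m_0)^2}{(1-p)^2}+\frac{2(h_0(y)-m_1y+m_0m_1)}{p(1-p)}\right\},$$
$$v_1(y)=\omega\left\{\frac{(y-m_1)^2}{p^2}+\frac{2(h_1(y)-m_0y)}{p(1-p)}\right\},$$
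$$\Lambda=\frac{(1-T)v_0(Y)}{1-p}+\frac{Tv_1(Y)}p .$$

**Lemma 4.3.** There is a constant $L$, depending only on $\eta$, such that for every working model, every $Q\in\mathcal M^+$ and every $\lambda>0$, we have $S(Q)\ge0$ and
$$\theta(Q)\le\mathbb E_Q\Gamma+\lambda S(Q)+\frac{\mathbb E_Q\Lambda+L\sqrt{S(Q)}}\lambda+\frac L{\lambda^2}.$$
The proof is in Appendix A.4.

**Step 2: Finalizing the certificate.** Bars denote sample means. Let $\hat u=\bar T$, and let $\hat\sigma$ be the sample standard deviation of $\ell-\gamma_a'(\hat u)T$. If $\hat u\notin[\eta/2,1-\eta/2]$, return the trivial bound $U_n=8$. Otherwise compute
$$\hat S=\left[\gamma_a(\hat u)-\bar\ell+\frac{z\hat\sigma+n^{-1/8}}{\sqrt n}\right]_+,\qquad \hat V=[\bar\Lambda+n^{-1/3}]_++L\sqrt{\hat S},$$
$$U_n=\bar\Gamma+n^{-1/3}+\inf_{\lambda>0}\left\{\lambda\hat S+\frac{\hat V}\lambda+\frac L{\lambda^2}\right\}.\tag{3}$$

**Theorem 4.4 (Attainment).** Let $U_n$ be given by (3), for any deterministic sequence of working models.

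(a) $U_n$ is a certificate over $\mathcal M^+$. For fixed $a$ and $p$, coverage holds simultaneously over any collection of $\exp(o(n^{1/3}))$ targets.

(b) Under Assumption 2.2, $U_n-\theta(P)=O_P(n^{-1/4}+\delta_n)$, where $\delta_n=\|p-\pi\|_{L^2(P_X)}$.

(c) If also $\delta_n=o(n^{-1/4})$ and $\mathbb E\int_0^1|\hat F_t-F_t|\to0$ for $t=0,1$, then under $P$
$$n^{1/4}(U_n-\theta(P))\ \Rightarrow\ C_a\sqrt{(N+z)_+}.$$

The proof is in Appendix A.5.

When $a$ minimizes $C_a$, part (c) gives equality in Theorem 4.2 for every $r$ at once. Any other $a$ still gives the optimal rate. Part (a) is uniform over working models, so they may be fitted on an independent sample. Applied to all pairs of candidates, it bounds the excess PEHE of whichever candidate is selected, with no adjustment of $z$ for multiplicity.

**Discussion on other divergences.** Under unconfoundedness, the law $\nu$ of the propensity score determines the law of $dQ_T/dQ_C$, and hence every $f$-divergence between the groups. Let $\mathcal M(P_X,\nu)$ be the class of unconfounded laws with covariate law $P_X$ whose propensity score has law $\nu$.

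**Theorem 4.5.** Suppose Assumption 2.2 holds, with condition 4 holding almost surely. Suppose the law $\nu$ of $\pi(X)$ dominates a positive multiple of Lebesgue measure on some interval. Then there is $C'<\infty$ such that every certificate over $\mathcal M(P_X,\nu)$ satisfies, for all $r>0$,
$$\limsup_{n\to\infty}P^n\big(U_n-\theta(P)\le rn^{-1/4}\big)\le\alpha+C'r^2 .$$
The proof is in Appendix A.6.

At such laws, the two KL radii already give the best rate available from all $f$-divergences together.

Some condition on $\nu$ is necessary. If $\nu$ has finite support and $p=\pi$, then $|\pi_Q-p|$ is at most a constant times $(\pi_Q-p)^2$ throughout $\mathcal M(P_X,\nu)$. Moreover,
$$\mathbb E_Q(\pi_Q-p)^2=\int s^2\,d\nu-\mathbb E_Q[2pT-p^2].$$
The right side can be estimated at rate $n^{-1/2}$ and vanishes at $P$. By the bias identity (6) below, a root-$n$ excess is then possible.

## 5 A Worked Example

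Let $X$ be uniform on $[0,1]$, with $\pi=1/3$ on one half and $\pi=2/3$ on the other. Let both potential outcomes be fair coins independent of $(X,T)$, and take $\hat\tau\equiv1/2$, so that $c=1$. The PEHE is $1/4$, and both radii equal $(\log2)/3$.

**DRM.** Its population excess is $q-1/2\approx0.326$, where $q>1/2$ solves $D_{KL}(\mathrm{Bern}(q)\|\mathrm{Bern}(1/2))=(\log2)/3$.

**The optimal certificate.** With $k=(2\log2)/3$, direct calculation gives
$$\sigma_a^2=\left((1-a)k+\frac a2\right)^2+\left(\frac{1-a}2+ak\right)^2,\qquad V_a=\frac3{16}\left(\frac1{1+a}+\frac1{2-a}\right).$$
Both are minimized at $a=1/2$, so $C_*^2=(k+1/2)/\sqrt2$ and $C_*\approx0.825$. At $\alpha=0.05$, the smallest possible median excess is asymptotically $1.06\,n^{-1/4}$.

**A known propensity function.** For comparison, the usual doubly robust bound with $\pi$ known has asymptotic median excess $1.74\,n^{-1/2}$.

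## 6 Conclusion

At regular distributions, the ideal radii support much tighter bounds than DRM provides: its constant excess can be reduced to order $n^{-1/4}$. This order, its constant and its limit law cannot be improved. Under the conditions of Theorem 4.5, further $f$-divergences do not change the order.

**Limitations and future work.** The radii are side information, and we do not claim that they can be estimated without further assumptions. Our certificate needs working models for tightness, though not for validity. Coverage is uniform but asymptotic, and we report no experiments. The least favorable laws have rough nuisance functions, so smoothness assumptions may permit faster rates. The lower bounds concern guarantees on the error, and do not prevent an uncertified selector from performing well at a particular law. The exact constant in Theorem 4.5 remains open, as does the case of Wasserstein radii.

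## Appendix A: Proofs

### A.1 Proof of Proposition 4.1

Recall from [1] that $\mathcal V^0$ is the supremum of the mean of $\hat\tau Y^0$ over the KL ball of radius $\epsilon_0$ around $P_C$. Likewise, $\mathcal V^1$ is the supremum for $-\hat\tau Y^1$ over the ball of radius $\epsilon_1$ around $P_T$. The excess is
$$2u\big(\mathcal V^0-\mathbb E_{P_T}[\hat\tau Y^0]\big)+2(1-u)\big(\mathcal V^1-\mathbb E_{P_C}[-\hat\tau Y^1]\big).$$
Both terms are nonnegative, and both radii are positive by condition 3.

Put $Z=\hat\tau Y^0$ and $\tilde Z=Z-\mathbb E[Z\mid X]$. By condition 4 and symmetry between the arms, we may assume $v=\mathbb E_{P_T}\tilde Z^2>0$. For small $s>0$, let $dP_s=(1+s\tilde Z)\,dP_T$. This preserves the law of $X$, and $dP_T/dP_C$ is a function of $X$. Hence
$$D_{KL}(P_s\|P_C)=D_{KL}(P_s\|P_T)+\epsilon_0\le s^2v+\epsilon_0 .$$
By convexity, mixing $P_s$ with weight $s^2v/\epsilon_0$ of $P_C$ gives a law in the ball. Its mean of $Z$ is $\mathbb E_{P_T}Z+sv+O(s^2)$, which exceeds $\mathbb E_{P_T}Z$ for small $s$. ∎

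### A.2 Lemmas for the Lower Bounds

A *latent model* $R$ is generated as follows. Draw $X$ from a nonatomic law $R_X$ and an independent uniform $W$. Set $Y^t=y_t(X,W)\in[0,1]$ and draw $T\sim\mathrm{Bern}(e(X,W))$, where $\eta/2\le e\le1-\eta/2$. The variable $W$ is not observed.

The first lemma shows that an unconfounded law can imitate a latent model while matching its propensity distribution exactly.

**Lemma A.1.** Let $\nu$ be the law of $e(X,W)$. For every $n$ and every statistic $U_n$,
$$R^n(U_n<\theta(R))\le\sup_{Q\in\mathcal M(R_X,\nu)}Q^n(U_n<\theta(Q)).$$

*Proof.* Call the right side $\alpha_n$. Partition $\mathbb R^d$ into $k$ cells of equal $R_X$-mass, and draw independent uniforms $\xi_1,\dots,\xi_k$. Define $Q_\xi$ by replacing $W$ with $\xi_i$ on cell $i$. Its potential outcomes are functions of $X$, so it is unconfounded.

The mixture $\mathbb E_\xi Q_\xi^n$ agrees with $R^n$ on the event that the sampled covariates occupy distinct cells. This event fails with probability at most $n^2/k$.

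Let $\nu_\xi$ be the law of the propensity score of $Q_\xi$. Both $\theta(Q_\xi)$ and each value of the distribution function $F_{\nu_\xi}$ are averages of $k$ independent bounded terms. Their means are the corresponding quantities for $R$. With $d_\xi=\int_0^1|F_{\nu_\xi}-F_\nu|$, it follows that
$$\mathbb E_\xi|\theta(Q_\xi)-\theta(R)|\le8k^{-1/2},\qquad\mathbb E_\xi d_\xi\le k^{-1/2}.$$

On a nonatomic probability space, every real random variable is almost surely its quantile function evaluated at some uniform variable on that space [19]. So $\pi_{Q_\xi}(X)=F_{\nu_\xi}^{-1}(Z(X))$ for some uniform $Z(X)$. Replace this propensity score by $F_\nu^{-1}(Z(X))$. The resulting law belongs to $\mathcal M(R_X,\nu)$ and has the same $\theta$. Its total variation distance from $Q_\xi$ is $\int_0^1|F_{\nu_\xi}^{-1}-F_\nu^{-1}|=d_\xi$.

Thus $Q_\xi^n(U_n<\theta(Q_\xi))\le\alpha_n+nd_\xi$ for every $\xi$. For $\delta>0$, Markov's inequality now gives
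$$R^n(U_n<\theta(R)-\delta)\le\alpha_n+\frac{n^2}k+\frac n{\sqrt k}+\frac8{\delta\sqrt k}.$$
Let $k\to\infty$ and then $\delta\downarrow0$. ∎

The second lemma converts strict inequalities on the radii into equalities.

**Lemma A.2.** In Lemma A.1, suppose $J_0(\nu)<0$ and $J_1(\nu)<0$. Then its conclusion also holds with $\mathcal M(R_X,\nu)$ replaced by $\mathcal M^\le$ or by $\mathcal M^=$.

*Proof.* By (1), $\mathcal M(R_X,\nu)\subset\mathcal M^\le$, which gives the first claim.

For the second, take $Q\in\mathcal M(R_X,\nu)$ and distinct points $x_0,x_1$, which are $Q$-null. Form $Q'$ by giving weight $1-\delta$ to $Q$ and weight $\delta/2$ to each $x_j$. At $x_j$, use zero outcomes and propensity $s_j$, where $s_0\in[1/2,1)$ and $s_1\in(0,1/2]$. The propensity law $\nu'$ of $Q'$ satisfies
$$J_j(\nu')=J_j(\nu)+\tfrac\delta2g_j(s_j)+O(\delta)$$
uniformly in $s_0,s_1$, because $g_0$ is bounded on $(0,1/2]$ and $g_1$ is bounded on $[1/2,1)$.

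For small $\delta$, we have $J_j(\nu')<0$ when $s_j=1/2$. Also, $J_0(\nu')\to\infty$ as $s_0\to1$ and $J_1(\nu')\to\infty$ as $s_1\to0$, uniformly in the other coordinate. By the Poincaré–Miranda theorem, two continuous functions on a rectangle, each taking opposite signs on its own pair of opposite sides, have a common zero. So we can choose $s_0,s_1$ with $Q'\in\mathcal M^=$.

Since $Q'$ is within $\delta$ of $Q$ in total variation,
$$Q^n(U_n<\theta(Q)-16\delta)\le Q'^n(U_n<\theta(Q'))+n\delta .$$
Let $\delta\downarrow0$ and apply Lemma A.1. ∎

The third lemma computes the bias produced by a small hidden oscillation.

**Lemma A.3.** Let $P$ satisfy Assumption 2.2. Consider laws of $(X,T)$ whose densities relative to $P$ are uniformly $1+O(n^{-1/2})$, with propensity scores $\pi_n$. Let $G_n(x,w)$ be uniformly bounded, with $\int_0^1G_n(x,w)\,dw=0$ and $G_n\to G$ almost everywhere. For large $n$ there are latent models $R_n$ with these laws of $(X,T)$ and with $e=\pi_n+n^{-1/4}G_n$, such that $Y$ given $(X,T)$ has the same law as under $P$, and
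$$\theta(R_n)=\theta(P)+n^{-1/4}\{\mathbb E[G(X,W)D(X,W)]+o(1)\}.$$

*Proof.* For large $n$, $e\in[\eta/2,1-\eta/2]$. Let $H_t(x,\cdot)$ be the distribution function of $W$ given $X=x$ and $T=t$. Its density is $e/\pi_n$ for $t=1$ and $(1-e)/(1-\pi_n)$ for $t=0$. Set $y_t(x,w)=q_t(x,H_t(x,w))$.

Given $X=x$ and $T=t$, the variable $H_t(x,W)$ is uniform, so $Y$ has the required law. In particular, $\int y_1e\,dw=\pi_n\mu_1$ and $\int y_0(1-e)\,dw=(1-\pi_n)\mu_0$. Rearranging gives
$$\int(y_0-y_1)\,dw=\mu_0-\mu_1+n^{-1/4}\int G_n\left(\frac{y_0}{1-\pi_n}+\frac{y_1}{\pi_n}\right)dw .$$
Now $H_t(x,w)\to w$, and the monotone function $q_t(x,\cdot)$ is continuous almost everywhere. Hence $y_t\to q_t$ almost everywhere. Multiply by $c$, integrate over $x$, and apply dominated convergence. Since $\int G\,dw=0$, we may replace $q_t$ by $q_t-\mu_t$ in the limit. The change in the law of $X$ contributes only $O(n^{-1/2})$. ∎

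### A.3 Proof of Theorem 4.2

Let $a$ minimize $\sigma_aV_a$. For $j=0,1$, define
$$A_j=\frac{\operatorname{Cov}(\psi_j,\psi_a)}{\sigma_a},\qquad B_j=\mathbb E\frac{g_j''(\pi)D^2}{2g_a''(\pi)^2}>0 .$$
Along the segment $s\mapsto(1-s)a+sj$, the derivatives of $\sigma$ and $V$ at $s=0$ are $A_j-\sigma_a$ and $V_a-B_j$. Minimality of the product therefore gives
$$V_aA_j\ge\sigma_aB_j,\qquad j=0,1.\tag{4}$$

Fix $\kappa>r^2/C_*^2$. Since $C_*^2=4\sigma_aV_a$, we can choose $\beta$ with
$$\frac r{2V_a}<\beta<\sqrt{\frac{\kappa\sigma_a}{V_a}} .$$
Put $\psi=(\psi_a-\mathbb E\psi_a)/\sigma_a$, which is bounded. Apply Lemma A.3 with density $1-\kappa n^{-1/2}\psi$ for $(X,T)$ and with $G_n=G=\beta D/g_a''(\pi)$. Since $\mathbb E[GD]=2\beta V_a>r$, for large $n$ we have
$$\theta(R_n)>\theta(P)+rn^{-1/4}.\tag{5}$$

Next we check the radii. Let $\nu_n$ be the law of $e$ under $R_n$. Taylor expansion, together with $\int G\,dw=0$ and $\pi_n-\pi=O(n^{-1/2})$, gives
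$$\mathbb E_{R_n}g_j(e)=\mathbb E_{R_n}[g_j(\pi)+g_j'(\pi)(T-\pi)]+n^{-1/2}\beta^2B_j+o(n^{-1/2}),$$
$$\gamma_j(u_{R_n})=\gamma_j(u)+\gamma_j'(u)(\mathbb E_{R_n}T-u)+O(n^{-1}).$$
By (1), $J_j$ vanishes at the propensity law of $P$. Subtracting the two expansions therefore yields
$$J_j(\nu_n)=\mathbb E_{R_n}\psi_j-\mathbb E\psi_j+n^{-1/2}\beta^2B_j+o(n^{-1/2})=n^{-1/2}\{-\kappa A_j+\beta^2B_j+o(1)\}.$$
By (4), $-\kappa A_j+\beta^2B_j\le B_j(\beta^2-\kappa\sigma_a/V_a)<0$. Lemma A.2 thus applies for large $n$. Together with (5) and validity, it shows that the event
$$E_n=\{U_n\le\theta(P)+rn^{-1/4}\}$$
satisfies $R_n^n(E_n)\le\alpha+o(1)$.

Finally, the observed-data log-likelihood ratio of $P^n$ to $R_n^n$ is $-\sum_i\log(1-\kappa n^{-1/2}\psi(X_i,T_i))$. By Taylor expansion and the central limit theorem, it converges to $\mathcal N(\kappa^2/2,\kappa^2)$ under $P^n$ and to $\mathcal N(-\kappa^2/2,\kappa^2)$ under $R_n^n$. The Neyman–Pearson lemma gives $\limsup P^n(E_n)\le\Phi(\kappa-z)$. Let $\kappa\downarrow r^2/C_*^2$. ∎

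### A.4 Proof of Lemma 4.3

Write $g=g_a$ and $S=S(Q)$. The constants $L_0,L_1,L_2$ below depend only on $\eta$. Define
$$\Delta=c\left\{\frac{Y^0-m_0}{1-p}+\frac{Y^1-m_1}p\right\},\qquad B(s,p)=g(s)-g(p)-g'(p)(s-p).$$
Conditioning on $(X,Y^0,Y^1)$ and using (1) gives
$$\theta(Q)-\mathbb E_Q\Gamma=\mathbb E_Q[(\pi^*-p)\Delta],\tag{6}$$
$$\mathbb E_QB(\pi^*,p)=\mathbb E_Qg(\pi^*)-\mathbb E_Q\ell\le S.\tag{7}$$
Equality holds in (7) when $K_j(Q)=\epsilon_j$ for both $j$. By (2), $B(s,p)\ge3(s-p)^2$. Hence $S\ge0$ and $\mathbb E_Q|\pi^*-p|\le\sqrt S$.

For all $s\in(0,1)$ and $p\in[\eta,1-\eta]$,
$$B(s,p)\ge\tfrac12g''(p)(s-p)^2-L_0|s-p|^3.\tag{8}$$
For $|s-p|\le\eta/2$ this is Taylor's theorem. Otherwise the right side is negative once $L_0$ is large enough.

We claim that for every real $y$,
$$(s-p)y\le B(s,p)+\frac{y^2}{2g''(p)}+L_0|y|^3.\tag{9}$$
If $|s-p|\ge|y|/3$, then $(s-p)y\le3(s-p)^2\le B(s,p)$. Otherwise, combine (8) with the inequality $(s-p)y\le\frac12g''(p)(s-p)^2+y^2/(2g''(p))$.

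Apply (9) with $s=\pi^*$ and $y=\Delta/\lambda$, multiply by $\lambda$, and take expectations. Since $\Delta$ is bounded, (6) and (7) give
$$\theta(Q)-\mathbb E_Q\Gamma\le\lambda S+\frac1\lambda\,\mathbb E_Q\frac{\Delta^2}{2g''(p)}+\frac{L_1}{\lambda^2}.$$

Expanding the square shows that
$$v_0(Y^0)+v_1(Y^1)-\frac{\Delta^2}{2g''(p)}=\frac{2\omega}{p(1-p)}\{h_0(Y^0)+h_1(Y^1)-Y^0Y^1\}\ge0.\tag{10}$$
Since the $v_t$ are bounded, conditioning again gives
$$\big|\mathbb E_Q\Lambda-\mathbb E_Q[v_0(Y^0)+v_1(Y^1)]\big|\le L_2\,\mathbb E_Q|\pi^*-p|\le L_2\sqrt S.\tag{11}$$
The lemma follows with $L=\max(L_1,L_2)$. ∎

### A.5 Proof of Theorem 4.4

**(a)** All estimates in this part are uniform over $Q\in\mathcal M^+$ and over working models. If $u_Q\notin[\eta/4,1-\eta/4]$, the trivial bound is returned with probability $1-o(1)$. So assume $u_Q$ lies in this interval, and consider the event that the trivial bound is not returned.

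The variables $\Gamma$ and $\Lambda$ are uniformly bounded. By Hoeffding's inequality,
$$\mathbb E_Q\Gamma\le\bar\Gamma+n^{-1/3},\qquad\mathbb E_Q\Lambda\le\bar\Lambda+n^{-1/3},$$
except with probability at most $2\exp(-c_0n^{1/3})$, for a constant $c_0>0$.

Let $\varphi=\ell-\gamma_a'(u_Q)T$, which is uniformly bounded, and let $\sigma$ be its standard deviation. Convexity of $\gamma_a$ gives
$$S(Q)\le\gamma_a(\hat u)-\bar\ell+(\bar\varphi-\mathbb E_Q\varphi).$$
We have $\hat\sigma^2-\sigma^2=O_P(n^{-1/2})$, and so $|\hat\sigma-\sigma|=O_P(n^{-1/4})$. Therefore the probability that $S(Q)>\hat S$ is at most
$$Q^n\big(\sqrt n(\bar\varphi-\mathbb E_Q\varphi)>z\sigma+\tfrac12n^{-1/8}\big)+o(1).$$
If $\sigma\le n^{-1/7}$, Chebyshev's inequality bounds the first term by $4n^{-1/28}$. Otherwise, the Berry–Esseen theorem bounds it by $\alpha+O(1/(\sigma\sqrt n))=\alpha+o(1)$.

When the two Hoeffding inequalities hold and $S(Q)\le\hat S$, Lemma 4.3 gives $\theta(Q)\le U_n$. The event $S(Q)\le\hat S$ does not involve $(b,c)$. Simultaneous coverage thus requires a union bound only over the Hoeffding events.

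**(b)** Under $P$, the trivial bound is returned with vanishing probability. We have $\pi^*=\pi$, and (7) is an equality. Both $p$ and $\pi$ lie in $[\eta,1-\eta]$, so $S(P)=O(\delta_n^2)$. Taylor expansion gives
$$\gamma_a(\hat u)-\bar\ell=S(P)-(\bar\varphi-\mathbb E\varphi)+O_P(n^{-1}).\tag{12}$$
Hence $\hat S=O_P(\delta_n^2+n^{-1/2})$ and $\hat V=O_P(1)$. The infimum in (3) is zero if $\hat S=0$. Otherwise, taking $\lambda=\hat S^{-1/2}$ shows that it is $O_P(\sqrt{\hat S})$. By (6),
$$\bar\Gamma-\theta(P)=O_P(\delta_n+n^{-1/2}).\tag{13}$$
These estimates prove (b).

**(c)** Now $\sqrt n\,S(P)\to0$ and $\varphi\to\psi_a$ in $L^2(P)$. So $\hat\sigma\to\sigma_a$ in probability, and (12) gives
$$\sqrt n\,\hat S\Rightarrow\sigma_a(N+z)_+ .$$

We next show that $\hat V\to V_a$ in probability. The expectation $\mathbb E[v_0(Y^0)+v_1(Y^1)]$ depends only on the conditional marginals. We may therefore compute it with $Y^t=q_t(X,W)$. Under this coupling,
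$$\mathbb E[Y^0Y^1\mid X]=\iint\min\{1-F_0(s_0),1-F_1(s_1)\}\,ds_0\,ds_1 .$$
The conditional mean of $h_0(Y^0)+h_1(Y^1)$ is the integral of $1-F_0(s_0)$ over $\mathcal A$ plus that of $1-F_1(s_1)$ over its complement. By the definition of $\mathcal A$, the two integrands differ by at most
$$|\hat F_0-F_0|(s_0)+|\hat F_1-F_1|(s_1).$$
Thus the mean of the right side of (10) tends to zero.

Also $|m_t-\mu_t|\le\int|\hat F_t-F_t|$, so $\mathbb E[\Delta^2/(2g_a''(p))]\to V_a$ under this coupling. With (11), this gives $\mathbb E\Lambda\to V_a$, and hence $\hat V\to V_a>0$ in probability.

When $\hat V>0$, the infimum in (3) lies between $2\sqrt{\hat S\hat V}$ and $2\sqrt{\hat S\hat V}+L\hat S/\hat V$. The term $n^{-1/3}$ and the error (13) are $o_P(n^{-1/4})$. The continuous mapping theorem completes the proof. ∎

### A.6 Proof of Theorem 4.5

The construction exchanges nearby propensity values in a way that preserves their distribution.

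Suppose $\nu\ge d_0\,\mathrm{Leb}$ on an open interval $I$, with $d_0>0$. Let $\chi\in[0,1]$ be the density of $d_0\,\mathrm{Leb}|_I$ with respect to $\nu$. Fix a nonzero Lipschitz function $f:\mathbb R\to[0,1/2]$ with compact support in $I$. For $\beta>0$, put
$$h=\beta n^{-1/4},\qquad\rho_\pm(x)=\chi(\pi(x))\,f(\pi(x)\pm h/2).$$
Write $w'=w$ if $c(x)\ge0$, and $w'=1-w$ otherwise. Keep the covariate law $P_X$ and define
$$e(x,w)=\pi(x)+h\big(\mathbf 1\{w'>1-\rho_+(x)\}-\mathbf 1\{w'<\rho_-(x)\}\big).$$

**The propensity law is unchanged.** For large $n$ and every bounded measurable $\phi$,
$$\mathbb E\phi(e)-\mathbb E\phi(\pi)=d_0\int f(s+\tfrac h2)\{\phi(s+h)-\phi(s)\}\,ds+d_0\int f(s-\tfrac h2)\{\phi(s-h)-\phi(s)\}\,ds.$$
Substituting $s+h$ for $s$ in the second integral shows that the sum is zero. So $e(X,W)$ has law exactly $\nu$.

**The visible change is of second order.** The observed propensity score is $\pi_n=\pi+h(\rho_+-\rho_-)$. It satisfies $|\pi_n-\pi|\le\operatorname{Lip}(f)h^2$.

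**The bias is of first order.** The functions $G_n=n^{1/4}(e-\pi_n)$ are uniformly bounded and have mean zero in $w$. They converge almost everywhere to $\beta G^\circ$, where
$$G^\circ=\mathbf 1\{w'>1-\rho\}-\mathbf 1\{w'<\rho\},\qquad\rho=\chi(\pi)f(\pi).$$
For almost every $x$, the function $D(x,\cdot)$ is nondecreasing and nonconstant in $w'$. Hence $\int G^\circ D\,dw>0$ wherever $\rho>0$. Since $\mathbb E\rho=d_0\int f>0$, the constant $c_1=\mathbb E[G^\circ D]$ is positive.

Take $\beta=2r/c_1$. Lemma A.3 gives latent models with $\theta(R_n)>\theta(P)+rn^{-1/4}$ for large $n$. By Lemma A.1 and validity over $\mathcal M(P_X,\nu)$,
$$R_n^n\big(U_n\le\theta(P)+rn^{-1/4}\big)\le\alpha+o(1).$$

The observed laws of $R_n$ and $P$ differ only in their propensity scores. Their KL divergence is at most their chi-squared divergence, which is
$$\mathbb E\frac{(\pi_n-\pi)^2}{\pi(1-\pi)}\le\frac{\operatorname{Lip}(f)^2\beta^4}{n\,\eta(1-\eta)} .$$
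By tensorization and Pinsker's inequality, $R_n^n$ and $P^n$ are within $\operatorname{Lip}(f)\beta^2/\sqrt{2\eta(1-\eta)}$ in total variation. The theorem follows with
$$C'=\frac{4\operatorname{Lip}(f)}{c_1^2\sqrt{2\eta(1-\eta)}}.\qquad∎$$
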